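# Kernel Estimation for Nonlinear Dynamics Before Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear vector autoregression with noise level $\sigma$ can need $\exp(c/\sigma^2)$ steps to mix. We show that its long-run behavior can be learned from a far shorter trajectory. Suppose that the dimension and lag order are fixed, the noise is Gaussian with known small $\sigma$, and the regression function lies in a given ball of the Gaussian reproducing kernel Hilbert space. Then $\exp\big(C\log^2(1/\sigma)/\log\log(1/\sigma)\big)$ observations suffice, from any initial state, for clipped kernel ridge regression to recover all stationary probabilities, mean hitting times and hitting probabilities in a fixed bounded region with vanishing relative error. If the ball is large enough, no estimator of the stationary law improves the order of this exponent, and for scalar first-order models the optimal constant for that problem is $8$. For kernels with spectral density proportional to $\exp(-c|\omega|^\alpha)$, the optimal exponent has the same order when $\alpha>1$, order $\log^2(1/\sigma)$ when $\alpha=1$, and order $\sigma^{-2}$ when $\alpha<1$. The main tool is a perturbation bound for long-run quantities whose constant is polynomial in $1/\sigma$, however slowly the chain mixes.

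## 1 Introduction

Systems in climate science, chemistry and economics often stay in one regime for a long time and switch only rarely. The important questions then concern the long run: which other regimes exist, how much time is spent in each, and how long it takes until the next switch. A record that contains no switch seems unable to answer them, and nonparametric time series theory usually requires samples that are long compared with the mixing time. We show that this requirement can be dropped when the dynamics belong to the space of an analytic kernel, and we determine how long the record has to be.

*Nonlinear vector autoregression:* We observe $Y_0,X_1,\dots,X_T$ from the model
$$X_t=g(Y_{t-1})+\sigma\xi_t,\qquad Y_t\doteq(X_t',\dots,X_{t-p+1}')'\in\mathbb R^D,\qquad D\doteq dp. \tag{1.1}$$
Here $g:\mathbb R^D\to\mathbb R^d$ is unknown and bounded, $\sigma\in(0,1]$, and the $\xi_t$ are i.i.d. and independent of $Y_0$. Düker and Waterbury (2025) estimate $g$ by kernel ridge regression (KRR) and bound the error in supremum norm, with a view to forecasting and interpreting the dynamics. Their proof uses the concentration inequality of Dedecker and Gouëzel (2015), so the constants depend on the rate of geometric ergodicity. If $g$ has two stable equilibria, the mixing time can be exponential in $\sigma^{-2}$; see Freidlin and Wentzell (2012) for the general theory.

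Let $T_\pi(\sigma)$ be the number of observations needed to estimate the stationary law in total variation, uniformly over a sufficiently large ball of a reproducing kernel Hilbert space (RKHS). For Gaussian noise with known $\sigma\to0$ and fixed $d,p$, we obtain the following.

| Spectral density $\propto\exp(-c\lvert\omega\rvert^\alpha)$ | Order of $\log T_\pi(\sigma)$ |
|---|---|
| $\alpha>1$, including the Gaussian kernel | $\log^2(1/\sigma)/\log\log(1/\sigma)$ |
| $\alpha=1$, a rational quadratic kernel | $\log^2(1/\sigma)$ |
| $0<\alpha<1$ | $\sigma^{-2}$ |

Clipped KRR with penalty $1/T$ attains all three orders. In the first two cases, the whole sample may lie in a shrinking neighborhood of one equilibrium. The fitted model still recovers the weights of the unseen regimes, and the exponentially long waiting times between them, up to a factor $1+o(1)$.

There are two difficulties. The first is to estimate $g$ where the trajectory has never been. We show that KRR is accurate on some ball of radius of order $\sigma$, and then use analyticity. The second is that a small error in $g$ acts for exponentially many steps, so standard perturbation bounds would demand exponential accuracy. We prove that accuracy $\sigma^{D+1}$, up to logarithms, is always enough.

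*Literature review:* Learning without mixing is well understood for linear systems (Simchowitz et al., 2018). Foster et al. (2020) treat generalized linear dynamics. Musavi et al. (2024) show that noise provides enough exploration for models with finitely many analytic features. Nonparametric results include Ziemann et al. (2022), Ziemann and Tu (2022) and Kachaiev et al. (2026). These concern errors averaged over the distribution of the data, and their rates use stability or mixing conditions. Röhm et al. (2021) recover unseen attractors numerically, and Göring et al. (2024) describe obstacles to doing so. We know of no earlier determination of the sample size needed to learn the long-run behavior of a nonparametric metastable system.

Our analysis of KRR uses the self-normalized and elliptical potential inequalities from the bandit literature (Srinivas et al., 2010; Abbasi-Yadkori et al., 2011; Abbasi-Yadkori, 2013). Balancing truncation error against noise amplification is the classical principle of analytic extrapolation; see Demanet and Townsend (2019) and Batenkov et al. (2019). Perturbation bounds on general state spaces, such as those of Mitrophanov (2005), scale with the mixing time. For finite chains, O'Cinneide (1993) bounds relative errors in terms of the number of states; see also Thiede et al. (2015). These finite-state results are the closest predecessors of our Theorem 3.5.

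*Outline of the paper:* Section 2 introduces the estimator and the assumptions. Section 3 states and discusses the results. Section 4 develops the tools, Section 5 proves the upper bounds, and Section 6 proves the lower bounds.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\mathbb B(R)$ for the closed centered Euclidean ball of radius $R$ in $\mathbb R^D$ or $\mathbb R^d$. We set $L\doteq\log(1/\sigma)$, $\mu(f)\doteq\int f\,d\mu$ and $\|\mu-\nu\|_{\rm TV}\doteq\sup_A|\mu(A)-\nu(A)|$. Positive constants $c,C$ may change between occurrences. They, and the meaning of "small $\sigma$", may depend on $d,p$, the kernel, the law of $\xi_1$ and the fixed parameters of a statement. They do not depend on $\sigma$, $T$, the initial state or the particular $g$.

## 2 Preliminaries

We work with blocks of $p$ observations. Given a state $y\in\mathbb R^D$ and a block $z=(x_p',\dots,x_1')'$, let $y^{(j)}$ be the state reached from $y$ after observing $x_1,\dots,x_j$, with $y^{(0)}=y$. Put $e_j(y,z)\doteq x_j-g(y^{(j-1)})$ and $e\doteq(e_p',\dots,e_1')'$. If $\xi_1$ has density $\psi$, then the density of $Y_{t+p}$ given $Y_t=y$ is
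$$q(y,z)=\sigma^{-D}\prod\nolimits_{j=1}^p\psi\big(e_j(y,z)/\sigma\big).$$
Suppose $|g|\le M$ everywhere. Then $|e(y,z)-z|\le M\sqrt p$. For standard Gaussian $\xi_1$, this gives
$$e^{-C/\sigma^2}e^{-|z|^2/\sigma^2}\le q(y,z)\le e^{C/\sigma^2}e^{-|z|^2/(3\sigma^2)}, \tag{2.1}$$
where $C$ depends only on $d,p,M$. In that case $\{Y_t\}$ satisfies Doeblin's condition and has a unique stationary law $\pi_g$.

For $A\subseteq\mathbb R^d$, let $H_A\doteq\min\{t\ge1:X_t\in A\}$. The *long-run characteristics within radius $R_0$* are the numbers
$$\pi_g(E),\qquad \mathbb E_y(H_A),\qquad \mathbb P_y(X_{H_A}\in A'). \tag{2.2}$$
Here $y\in\mathbb B(R_0)$, and $E\subseteq\mathbb R^D$ and $A'\subseteq A\subseteq\mathbb R^d$ are arbitrary Borel subsets of $\mathbb B(R_0)$ with positive Lebesgue measure. Under Gaussian noise, all these numbers are positive and finite. Regarding each as a functional $\chi(g)$, we define
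$$\mathfrak d_{R_0}(g,\widetilde g)\doteq\sup\nolimits_\chi\big|\log\chi(\widetilde g)-\log\chi(g)\big|.$$
If both functions are bounded by $M$ and $R_0=M\sqrt p+1$, then both stationary laws give mass $1-o(1)$ to $\mathbb B(R_0)$ as $\sigma\to0$. Hence
$$\|\pi_g-\pi_{\widetilde g}\|_{\rm TV}\le \exp\big(\mathfrak d_{R_0}(g,\widetilde g)\big)-1+o(1). \tag{2.3}$$

### 2.1 Kernel ridge regression

Let $K$ be a kernel on $\mathbb R^D$ with RKHS $\mathbb H$, and write $K_y\doteq K(y,\cdot)$. For $f=(f_1,\dots,f_d)'\in\mathbb H^d$, set $\|f\|_{\mathbb H}^2\doteq\sum_i\|f_i\|_{\mathbb H}^2$. We use the estimator of Düker and Waterbury (2025) with penalty $1/T$:
$$\widehat g_T\doteq\operatorname*{arg\,min}_{f\in\mathbb H^d}\Big\{\frac1T\sum_{t=1}^T|X_t-f(Y_{t-1})|^2+\frac1T\|f\|_{\mathbb H}^2\Big\}.$$
For $g\in\mathbb H^d$, the normal equations give
$$\widehat g_{i,T}-g_i=V^{-1}(\sigma S_i-g_i),\qquad V\doteq I+\sum_{t=0}^{T-1}K_{Y_t}\otimes K_{Y_t},\qquad S_i\doteq\sum_{t=1}^T\xi_{i,t}K_{Y_{t-1}}. \tag{2.4}$$
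The clipped estimator $\overline g_T(y)$ is the Euclidean projection of $\widehat g_T(y)$ onto $\mathbb B(M)$, with $M$ as in Assumption G.1 below. We estimate each characteristic by $\chi(\overline g_T)$, computed with the true noise law.

### 2.2 Assumptions

**Assumption G.1** (Bounded RKHS norm). The function $g$ belongs to $\mathcal G(M)\doteq\{f\in\mathbb H^d:\|f\|_{\mathbb H}\le M\}$.

**Assumption K.1** (Spectral density). For some $\alpha,\tau>0$, we have $K(y,z)=\int e^{i\omega'(y-z)}\mu(d\omega)$, where $\mu$ is the probability measure with density proportional to $\exp(-(\tau|\omega|/2)^\alpha)$.

**Remark 2.1.** Under Assumption K.1, $\|f\|_{\mathbb H}^2$ is a constant multiple of $\int|\mathcal Ff(\omega)|^2\exp((\tau|\omega|/2)^\alpha)\,d\omega$, where $\mathcal F$ is the Fourier transform. By the Cauchy–Schwarz inequality, for every unit vector $v$ and $k\ge1$,
$$|f(y)|\le\|f\|_{\mathbb H},\qquad|\partial_v^kf(y)|\le\mu(|\omega|^{2k})^{1/2}\|f\|_{\mathbb H}\le C^kk^{k/\alpha}\|f\|_{\mathbb H}. \tag{2.5}$$
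In particular, the members of $\mathcal G(M)$ are bounded by $M$ and uniformly Lipschitz.

**Assumption N.1** (Sub-Gaussian noise). The vector $\xi_1$ is centered, has sub-Gaussian coordinates, and has a density that is bounded away from zero near the origin.

**Assumption N.2** (Gaussian noise). We have $\xi_1\sim\mathcal N(0,I_d)$.

## 3 Estimation results without mixing

### 3.1 Main results

Define
$$\Lambda_\alpha(\sigma)\doteq\begin{cases}L^2/\log L,&\alpha>1,\\ L^2,&\alpha=1,\\ \sigma^{-2},&\alpha<1,\end{cases}\qquad\qquad c_\alpha\doteq\frac{2\alpha}{\alpha-1}\quad\text{for }\alpha>1.$$
The first result controls the relative error of all long-run characteristics at once.

**Theorem 3.1.** *Suppose Assumptions G.1, K.1 and N.2, and fix $R_0,b>0$. There is a $C_*\in(0,\infty)$ such that the following holds for small $\sigma$ and every initial distribution. If $\log T\ge C_*\Lambda_\alpha(\sigma)$, then, with probability at least $1-C/T$,*
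$$\mathfrak d_{R_0}(g,\overline g_T)\le\sigma^b.$$
*When $\alpha>1$, any $C_*>c_\alpha(D+1+b)$ can be used.*

The order of $\log T$ cannot be reduced, even if the data are stationary and only a rough estimate of $\pi_g$ is required. Let $T_\pi(\sigma)$ be the least $T$ for which some estimator $\widehat\pi$, based on a stationary sample $Y_0,\dots,Y_T$, satisfies
$$\sup\nolimits_{g\in\mathcal G(M)}\mathbb P\big(\|\widehat\pi-\pi_g\|_{\rm TV}>1/10\big)\le1/10.$$

**Theorem 3.2.** *Suppose Assumptions K.1 and N.2. There is an $M_0$ such that, for every fixed $M\ge M_0$ and small $\sigma$,*
$$c\Lambda_\alpha(\sigma)\le\log T_\pi(\sigma)\le C\Lambda_\alpha(\sigma).$$
*When $\alpha>1$,*
$$2c_\alpha\le\liminf_{\sigma\to0}\frac{\log T_\pi(\sigma)}{\Lambda_\alpha(\sigma)}\le\limsup_{\sigma\to0}\frac{\log T_\pi(\sigma)}{\Lambda_\alpha(\sigma)}\le(D+1)c_\alpha. \tag{3.1}$$
*For every $\alpha>0$, the class $\mathcal G(M)$ contains a function, independent of $\sigma$, whose chain has mixing time at least $e^{c/\sigma^2}$.*

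The next two theorems concern $g$ itself. The first needs neither small noise nor Gaussian noise.

**Theorem 3.3.** *Suppose Assumptions G.1, K.1 with $\alpha\ge1$, and N.1, and fix $R>0$. For every $\sigma\in(0,1]$, $T\ge3$ and initial distribution, with probability at least $1-C/T$,*
$$\sup_{\mathbb B(R)}|\widehat g_T-g|\le C(\log T)^C\inf_{k\in\mathbb N}\Big\{\frac{(C/\sigma)^k}{\sqrt T}+a_k\Big\}, \tag{3.2}$$
*where $a_k\doteq C^kk^{-(1-1/\alpha)k}$ if $\alpha>1$, and $a_k\doteq Ce^{-ck}$ if $\alpha=1$.*

**Theorem 3.4.** *Suppose Assumptions K.1 with $\alpha>1$ and N.2, and fix $M,R,a>0$. Let $T_\infty(\sigma)$ be the least $T$ for which some estimator, based on a stationary sample, has supremum error at most $\sigma^a$ on $\mathbb B(R)$ with probability at least $9/10$ for every $g\in\mathcal G(M)$. Then, as $\sigma\to0$,*
$$\log T_\infty(\sigma)=(c_\alpha a+o(1))\,L^2/\log L,$$
*and the upper bound is attained by $\widehat g_T$.*

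The passage from $g$ to the long-run characteristics rests on the following deterministic result, which involves no kernel.

**Theorem 3.5.** *Suppose Assumption N.2, and fix $M,M',R_0>0$. There is an $R$, depending only on $d,p,M,R_0$, with the following property for small $\sigma$. Let $g$ be $M'$-Lipschitz, let $\widetilde g$ be measurable, and let both be bounded by $M$. If $\sup_{\mathbb B(R)}|\widetilde g-g|\le\varepsilon\le\sigma^2$, then*
$$\mathfrak d_{R_0}(g,\widetilde g)\le CL^{2D+1}\frac{\varepsilon}{\sigma^{D+1}}+Ce^{-1/\sigma^2}.$$

*Constants:* The two bounds in (3.1) coincide when $d=p=1$. For $D\ge2$, we determine the order of $\log T_\pi(\sigma)$ but not its leading constant. The constant in Theorem 3.4 is exact for all $d$ and $p$ and does not depend on them. We do not track how the remaining constants depend on $D$.

*Rate of convergence:* For fixed $\sigma$ and $\alpha>1$, take $k=\lceil\log T/((1-1/\alpha)\log\log T)\rceil$ in (3.2). This gives the rate $T^{-1/2+o(1)}$ on every bounded set, for every $g\in\mathbb H^d$. For comparison, Theorems 3.1 and 4.11 of Düker and Waterbury (2025) together give at best $T^{-1/6}$, under bounded noise and an additional source condition. Their Theorem 3.1 takes the supremum over the whole state space, whereas we take it over bounded sets.

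*Connection to Markov chain perturbation theory:* The usual argument bounds the solution of the Poisson equation, which can be as large as the mixing time. We only bound its one-step fluctuations. Stationarity limits the fluctuation across any single level, and we show that polynomially many levels account for all of it. When $D=1$, Lemma 6.3 shows that the power $\sigma^{-2}$ in Theorem 3.5 is optimal.

### 3.2 Examples

*Gaussian kernel:* For $\alpha=2$, we have $K(y,z)=\exp(-|y-z|^2/\tau^2)$ and $c_\alpha=4$. If $d=p=1$ and $M\ge M_0$, then
$$T_\pi(\sigma)=\exp\Big((8+o(1))\frac{\log^2(1/\sigma)}{\log\log(1/\sigma)}\Big).$$

*Rational quadratic kernel:* For $\alpha=1$, we have $K(y,z)=(1+4|y-z|^2/\tau^2)^{-(D+1)/2}$. Within the family in Assumption K.1, this is the roughest kernel that permits learning before mixing.

*Matérn kernels:* For $\alpha<1$, the space $\mathbb H$ embeds continuously in every Sobolev space. The lower bound $e^{c/\sigma^2}$ therefore also holds for large balls in the RKHS of a Matérn kernel of any order.

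*Bounded noise:* If $\xi_1$ is uniform on a centered cube and $\sigma$ is small, the function $g_0$ of Section 6 produces two disjoint absorbing sets. The chain is then not ergodic. Theorem 3.3 still applies, and it covers regions that the trajectory can never reach.

## 4 Auxiliary results

### 4.1 Reproducing kernel Hilbert spaces

The following inequality is due to Abbasi-Yadkori (2013); see also Whitehouse et al. (2023).

**Lemma 4.1.** *Let $\{\phi_t\}$ be a predictable sequence in a separable Hilbert space. Let $\{\zeta_t\}$ be real, adapted, and conditionally centered sub-Gaussian with variance proxy $s^2$. Put $V=I+\sum_{t\le T}\phi_t\otimes\phi_t$. Then, with probability at least $1-\delta$,*
$$\Big\|V^{-1/2}\sum\nolimits_{t\le T}\zeta_t\phi_t\Big\|^2\le s^2\big(\log\det V+2\log(1/\delta)\big).$$

Write $\|f\|_y^2\doteq\int f(z)^2q(y,z)\,dz$. The next lemma shows that KRR is accurate in at least one of these local norms.

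**Lemma 4.2.** *Suppose Assumptions G.1, K.1 and N.1, and let $T\ge3$. With probability at least $1-C/T$, there is a $y\in\mathbb R^D$ such that, for $i=1,\dots,d$,*
$$\|\widehat g_{i,T}-g_i\|_{\mathbb H}+\sqrt T\,\|\widehat g_{i,T}-g_i\|_y\le C(\log T)^C.$$

*Proof:* We may assume $T>2p$. We first bound $\log\det V$, with $V$ as in (2.4). With probability at least $1-1/T$, the states $Y_p,\dots,Y_T$ lie in $\mathbb B(C\sqrt{\log T})$. Let $m=\lceil\log T\rceil$, and take a net of this ball with mesh $cm^{-1/\alpha}$. Let $\mathbb H_0$ consist of the functions that vanish at $Y_0,\dots,Y_{p-1}$ and whose derivatives of order less than $m$ vanish on the net. Its codimension is $N\le C(\log T)^C$.

If $c$ is small, Taylor's theorem and (2.5) give $|f(Y_t)|\le\|f\|_{\mathbb H}/T$ for $f\in\mathbb H_0$ and $t\le T$. Projecting each $K_{Y_t}$ onto $\mathbb H_0^\perp$ and $\mathbb H_0$ splits the Gram matrix into two positive semidefinite matrices. The first has rank at most $N$ and norm at most $T$, and the second has trace at most $1$. Hence
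$$\log\det V\le N\log(1+T)+1\le C(\log T)^C.$$

Put $\Delta_i\doteq\widehat g_{i,T}-g_i$ and $v(z)\doteq\langle K_z,V^{-1}K_z\rangle_{\mathbb H}$. By (2.4) and Lemma 4.1, outside a further event of probability $d/T$,
$$\|\Delta_i\|_{\mathbb H}\le\|V^{1/2}\Delta_i\|_{\mathbb H}\le C(\log T)^C,\qquad\Delta_i(z)^2\le C(\log T)^Cv(z). \tag{4.1}$$

Let $n=\lfloor(T-1)/p\rfloor$ and $V_j\doteq I+\sum_{l=1}^jK_{Y_{lp}}\otimes K_{Y_{lp}}$. Set $W_j\doteq\langle K_{Y_{jp}},V_{j-1}^{-1}K_{Y_{jp}}\rangle_{\mathbb H}\in[0,1]$. Since $\det V_j=(1+W_j)\det V_{j-1}$ and $V_n\preceq V$, we have $\sum_{j\le n}W_j\le2\log\det V$.

Let $\overline W_j$ be the conditional mean of $W_j$ given the data up to time $(j-1)p$. As $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\sum_{j\le n}(\overline W_j/2-W_j)$ has mean at most one. So, outside an event of probability $1/T$,
$$\sum_{j\le n}\int v(z)\,q(Y_{(j-1)p},z)\,dz\le\sum_{j\le n}\overline W_j\le4\log\det V+2\log T.$$
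Take $y=Y_{(j-1)p}$ for the smallest term on the left, and apply (4.1). ∎

**Lemma 4.3.** *Suppose Assumptions G.1, K.1 and N.1, and fix $R>0$. If $\alpha\ge1$, then for all $f\in\mathbb H$, $y\in\mathbb R^D$ and $k\in\mathbb N$,*
$$\sup\nolimits_{\mathbb B(R)}|f|\le(C/\sigma)^k\|f\|_y+a_k\|f\|_{\mathbb H}. \tag{4.2}$$
*Under Assumption N.2, for every $\alpha>0$ and $s\in(0,1]$,*
$$\sup\nolimits_{\mathbb B(R)}|f|\le e^{C/\sigma^2}s^{-D/2}\|f\|_y+Cs\|f\|_{\mathbb H}. \tag{4.3}$$

*Proof:* Let $z_0\in\mathbb B(M\sqrt p)$ be the block with $e(y,z_0)=0$. The map $e(y,\cdot)$ is Lipschitz, so $q(y,\cdot)\ge c\sigma^{-D}$ on the ball of radius $r=c\sigma$ around $z_0$. By Chebyshev's inequality, the closed subset $E$ of this ball on which $|f|\le C\|f\|_y$ has at least half its volume.

Fix $z\in\mathbb B(R)$ and use polar coordinates centered at $z$. The directions that meet the small ball have measure at most $C(r/(|z-z_0|+r))^{D-1}$, and the Jacobian on that ball is at most $(|z-z_0|+r)^{D-1}$. Thus some ray from $z$ meets $E$ in a set of length $\ell\ge c\sigma$. Restrict $f$ to this line, with $z$ as origin. Choose points $t_1<\dots<t_k$ of $E$ on it with gaps at least $\ell/k$. Then $|t_j|\le C$ and
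$$\prod\nolimits_{i\ne j}|t_j-t_i|\ge(\ell/k)^{k-1}(j-1)!\,(k-j)!\ge(\ell/(2e))^{k-1}. \tag{4.4}$$

If $\alpha>1$, use Lagrange interpolation at these points. By (4.4), the interpolant at $0$ has modulus at most $(C/\sigma)^k\|f\|_y$. By (2.5), the remainder is at most $C^k\sup|f^{(k)}|/k!\le a_k\|f\|_{\mathbb H}$.

If $\alpha=1$, then (2.5) shows that $f$ extends holomorphically to a strip $|\operatorname{Im}t|\le\kappa$ of fixed width, with $|f|\le2\|f\|_{\mathbb H}$ there. The function $\beta(t)=\tanh(\pi t/(4\kappa))$ has modulus at most one in the strip and modulus one on its boundary. By (4.4), the interpolant
$$I(t)=\sum\nolimits_jf(t_j)\prod\nolimits_{i\ne j}\frac{\beta(t-t_i)}{\beta(t_j-t_i)}$$
is bounded by $(C/\sigma)^k\|f\|_y$ on the strip. Apply the maximum principle to the bounded holomorphic function $(f-I)/\prod_i\beta(\cdot-t_i)$. Since $|\beta(t_i)|\le e^{-c}$, we get $|f(0)-I(0)|\le e^{-ck}(2\|f\|_{\mathbb H}+\sup|I|)$. This proves (4.2).

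For (4.3), compare $f(z)$ with the average of $f$ over the ball of radius $s$ around $z$, and use (2.1) and (2.5). ∎

### 4.2 The Poisson equation

In this subsection Assumption N.2 holds, $\sigma$ is small, and $g$ is measurable with $|g|\le M$.

To treat all the quantities in (2.2) together, we allow the chain to restart. Fix $y_0\in\mathbb B(R_0)$ and a Borel set $\mathcal A\subseteq\mathbb R^D$, possibly empty. Let $\rho(y)=y_0$ on $\mathcal A$ and $\rho(y)=y$ elsewhere. Let $P$ be the Markov kernel with density $q(\rho(y),\cdot)$. By (2.1), it satisfies Doeblin's condition with constant $e^{-C/\sigma^2}$. Its stationary law $\pi$ equals $\pi_g$ when $\mathcal A$ is empty. Let $\nu$ be the image of $\pi$ under $\rho$. With $qf(y)\doteq\int f(z)q(y,z)\,dz$, stationarity reads $\nu(qf)=\pi(f)$.

Fix a constant $C_0$. Call a bounded measurable $F\ge0$ *admissible* if
$$0<\int F(z)e^{-|z|^2/(4\sigma^2)}dz\le e^{C_0/\sigma^2}\int F(z)e^{-|z|^2/\sigma^2}dz. \tag{4.5}$$
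Define $u\doteq\sum_{n\ge0}(P^nF-\pi(F))$ and $U\doteq qu$, so that
$$u-U\circ\rho=F-\pi(F). \tag{4.6}$$
Let $\widetilde q,\widetilde\pi,\widetilde\nu$ be built in the same way, with the same $\rho$, from any measurable function bounded by $M$. Integrating (4.6) against $\widetilde\pi$ gives
$$\widetilde\pi(F)-\pi(F)=\widetilde\nu(\widetilde qu-qu). \tag{4.7}$$
This identity holds for every bounded $F$. In particular, for fixed $\sigma$, the laws $\pi$ and $\nu$ are continuous in total variation under uniform perturbations of $g$.

The size of the Doeblin constant matters only in the next lemma, where it is absorbed by the choice of a radius.

**Lemma 4.4.** *There is an $R\ge2\max\{1,R_0,M\sqrt p\}$, depending only on $d,p,M,R_0,C_0$, with the following property. For admissible $F$, put $W(y,z)\doteq(|u(z)|+|U(y)|)(1+|e(y,z)|)$. Then*
$$\sup_y\int_{|z|>R/2}W\widetilde q\,dz+\int_{|y|>R/2}\int W\widetilde q\,dz\,\widetilde\nu(dy)\le e^{-1/\sigma^2}\pi(F).$$
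*Here $\widetilde q$ and $\widetilde\nu$ may come from two different functions bounded by $M$.*

*Proof:* The density of $\pi$ obeys the bounds in (2.1). Together with (4.5), this gives $\sup qF\le e^{C/\sigma^2}\pi(F)$. Doeblin's condition then yields $\sup|u-F|+\sup|U|\le e^{C/\sigma^2}\pi(F)$. Since $1/3-1/13>1/4$, another use of (2.1) and (4.5) shows that
$$\sup_y\int W(y,z)\,\widetilde q(y,z)\,e^{|z|^2/(13\sigma^2)}dz\le e^{C/\sigma^2}\pi(F).$$
Also $\widetilde\nu(|y|>R/2)\le\widetilde\pi(|y|>R/2)\le e^{(C-R^2/52)/\sigma^2}$. None of these constants depends on $R$, so it suffices to take $R$ large. ∎

### 4.3 Level crossing estimates

For $s\in\mathbb R$, define
$$w_s(y)\doteq\min\big\{q(u-s)_+(y),\ q(u-s)_-(y)\big\}.$$

**Lemma 4.5.** *For every $s\in\mathbb R$, we have $\nu(w_s)\le\pi(F)$.*

*Proof:* Note that $2w_s=q|u-s|-|U-s|$. By stationarity and (4.6),
$$2\nu(w_s)=\pi(|u-s|)-\pi(|U\circ\rho-s|)\le\pi(|F-\pi(F)|)\le2\pi(F).\qquad∎$$

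The next lemma is the main step toward Theorem 3.5.

**Lemma 4.6.** *Suppose that $|g(y)-g(\bar y)|\le M'|y-\bar y|+2\sigma^2$ for all $y,\bar y$, and that $F$ is admissible. Put*
$$J(y)\doteq\int|u(z)-U(y)|\,|e(y,z)|\,q(y,z)\,dz.$$
*Then $\nu(J)\le CL^{2D+1}\sigma^{1-D}\pi(F)$.*

*Proof:* By Lemma 4.4, we need only consider $y\in\mathbb B(R/2)$. We sort these states by the size of the noise that contributes most to $J(y)$. We then show that nearby states of the same class can be charged to a single level in Lemma 4.5.

Under $q(y,\cdot)$, the vector $e(y,\cdot)$ has law $\mathcal N(0,\sigma^2I_D)$. Our assumption on $g$, and the chain rule for the Kullback–Leibler divergence, give
$$|e(y,z)-e(\bar y,z)|\le C(|y-\bar y|+\sigma^2),\qquad{\rm KL}\big(q(y,\cdot),q(\bar y,\cdot)\big)\le C\frac{(|y-\bar y|+\sigma^2)^2}{\sigma^2}. \tag{4.8}$$

*Step 1: the classes.* Let $r_j\doteq2^j\sigma L$, and let $n\le CL$ be the first index with $r_n\ge R$. Define
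$$Z_0(y)\doteq\{z:|e(y,z)|\le r_0\},\qquad Z_j(y)\doteq\{z:r_{j-1}<|e(y,z)|\le r_j\},\quad1\le j\le n.$$
Let $A(y)$ and $A_j(y)$ be the integrals of $|u-U(y)|\,q(y,\cdot)$ over $\mathbb R^D$ and $Z_j(y)$, respectively. Put
$$m(y)\doteq\max\{\sigma A_0(y),r_1A_1(y),\dots,r_nA_n(y)\}.$$
If $|e|>r_n$, then $|z|>R/2$. By Lemma 4.4, that region contributes at most $\pi(F)$ to each of $A$ and $J$. Thus
$$J\le CLm+\pi(F). \tag{4.9}$$
States with $m\le\pi(F)$ contribute at most $CL\pi(F)$ to $\nu(J)$, and we discard them. The remaining states satisfy
$$A-A_0\le2m/(\sigma L),\qquad A\le2m/\sigma. \tag{4.10}$$
Assign each of them to a class $j\in\{0,\dots,n\}$ that attains the maximum defining $m$. When two states $y,\bar y$ are compared, a bar marks the quantities evaluated at $\bar y$.

*Step 2: class $0$.* Partition $\mathbb B(R/2)$ into at most $C(L^2/\sigma)^D$ cells of diameter at most $\sigma/L^2$. Let $y,\bar y$ be states of class $0$ in one cell, and set $Z=Z_0(y)\cup Z_0(\bar y)$. By (4.8), $|\bar q/q-1|\le C/L$ on $Z$. Since $\int(u-U)q=0$ and $m\le\sigma A$, (4.10) gives $|\int_Z(u-U)q|\le2A/L$. The same holds at $\bar y$. Therefore
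$$|\bar U-U|\int_Z\bar q=\Big|\int_Z(u-U)\bar q-\int_Z(u-\bar U)\bar q\Big|\le\frac CL(A+\bar A).$$
As $\int_Z\bar q\ge1/2$, we obtain $|\bar U-U|\le(A+\bar A)/4$ for small $\sigma$.

The compact intervals $[U(y)-A(y)/4,\,U(y)+A(y)/4]$, indexed by the class-$0$ states in the cell, thus intersect pairwise. They therefore have a common point $s$. Both $\int(u-U)_+q$ and $\int(u-U)_-q$ equal $A/2$, so $w_s\ge A/4$ at all these states. Hence $m\le4\sigma w_s$ there. By Lemma 4.5, class $0$ contributes at most $CL^{2D}\sigma^{1-D}\pi(F)$ to the integral of $m$.

*Step 3: class $j\ge1$.* Put $N\doteq\exp(r_j^2/(100\sigma^2))$. Since $r_j/\sigma\ge L$, (4.10) and the Gaussian tail bound show that, for small $\sigma$, each state of class $j$ satisfies
$$A\le NA_j,\qquad\int_{Z_j(y)}q\le N^{-6}.$$
Partition $\mathbb B(R/2)$ into at most $Cr_j^{-D}$ cells of diameter at most $cr_j$. Let $y,\bar y$ be states of class $j$ in one cell. Recall that $\int\min(q,\bar q)\ge\frac12e^{-{\rm KL}(q,\bar q)}$ (Tsybakov, 2009, Lemma 2.6). If $c$ is small enough, (4.8) then gives
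$$\int\min(q,\bar q)\ge1/N,\qquad\bar q\le Nq\ \text{ on }Z_j(\bar y).$$
Write $\delta=|\bar U-U|$. Integrating $\delta\le|u-U|+|u-\bar U|$ against $\min(q,\bar q)$ yields
$$\delta\le N(A+\bar A)\le N^2(A_j+\bar A_j).$$
On the other hand,
$$\bar A_j\le\int_{Z_j(\bar y)}|u-U|\,\bar q+\delta N^{-6}\le N^2A_j+\delta N^{-6}.$$
Together these give $\delta\le4N^4A_j$.

Consider the class-$j$ states in the cell with $\int_{Z_j(y)}(u-U)_+q\ge A_j/2$, and let $s$ be the supremum of $U$ over them. At each such state, $0\le s-U\le4N^4A_j$. Because $s\ge U$, the minimum defining $w_s$ is attained by the positive part. Hence
$$w_s=q(u-s)_+\ge\int_{Z_j(y)}(u-U)_+q-(s-U)N^{-6}\ge A_j/4,$$
and so $m\le4r_jw_s$. The other class-$j$ states in the cell are handled in the same way, with the negative part and the infimum of $U$. By Lemma 4.5, class $j$ contributes at most $Cr_j^{1-D}\pi(F)\le C\sigma^{1-D}\pi(F)$ to the integral of $m$.

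Summing over the $n+1\le CL$ classes and applying (4.9) completes the proof. ∎

## 5 Proofs of main results

**Proof of Theorem 3.3.** Apply (4.2) to each component of $\widehat g_T-g$, with the state $y$ from Lemma 4.2. ∎

**Proof of Theorem 3.5.** We first express the characteristics through admissible functions. For $\pi_g(E)$, take $\mathcal A=\emptyset$ and $F=\mathbf 1_E$.

For the hitting quantities started at $y_0$, let $\mathcal A$ be the set of blocks with $x_j\in A$ for some $j$. For bounded $f\ge0$, put
$$F_f(z)\doteq\sum\nolimits_{j=1}^pf(x_j)\,\mathbf 1\{x_1,\dots,x_{j-1}\notin A\}.$$
Note that $F_{\mathbf 1_A}=\mathbf 1_{\mathcal A}$. The chain with kernel $P$ regenerates after each visit to $\mathcal A$, so the renewal–reward formula gives
$$\mathbb E_{y_0}\sum\nolimits_{t=1}^{H_A}f(X_t)=\pi(F_f)/\pi(F_{\mathbf 1_A}).$$
The choices $f=1$ and $f=\mathbf 1_{A'}$ give the last two quantities in (2.2). Since $f(x_1)\le F_f(z)\le\sum_jf(x_j)$, all the functions $F$ used here satisfy (4.5) with one constant $C_0=C_0(d,p,R_0)$. Take $R$ from Lemma 4.4. It suffices to bound $|\log\widetilde\pi(F)-\log\pi(F)|$ for admissible $F$.

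Let $h\doteq(\widetilde g-g)\mathbf 1_{\mathbb B(R)}$ and $g_\theta\doteq g+\theta h$ for $\theta\in[0,1]$. Each $g_\theta$ is bounded by $M$. It satisfies the hypothesis of Lemma 4.6 because $|h|\le\varepsilon\le\sigma^2$. Index the objects of Section 4.2 by $\theta$. Then
$$\partial_\theta q_\theta(y,z)=\sigma^{-2}q_\theta(y,z)\sum\nolimits_{j=1}^pe_{\theta,j}(y,z)'h(y^{(j-1)}).$$
For fixed $\sigma$, this derivative exists in $L^1(dz)$, uniformly in $y$, and it integrates to zero. By (4.7), the continuity of $\nu_\theta$, and Lemma 4.6,
$$\Big|\frac d{d\theta}\pi_\theta(F)\Big|=\Big|\iint\big(u_\theta(z)-U_\theta(y)\big)\partial_\theta q_\theta(y,z)\,dz\,\nu_\theta(dy)\Big|\le\frac{\sqrt p\,\varepsilon}{\sigma^2}\nu_\theta(J_\theta)\le\frac{CL^{2D+1}\varepsilon}{\sigma^{D+1}}\pi_\theta(F).$$
Hence $|\log\pi_1(F)-\log\pi(F)|\le CL^{2D+1}\varepsilon\sigma^{-D-1}$.

Finally, $g_1=\widetilde g$ on $\mathbb B(R)$, so $q_1(y,z)=\widetilde q(y,z)$ whenever $|y|,|z|\le R/2$. By (4.7) and Lemma 4.4, $|\widetilde\pi(F)-\pi_1(F)|\le2e^{-1/\sigma^2}\pi_1(F)$. ∎

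**Proof of Theorem 3.1.** Fix $a,R>0$. We claim that, on the event of Lemma 4.2 and for small $\sigma$,
$$\log T\ge C_*\Lambda_\alpha(\sigma)\quad\Longrightarrow\quad\sup\nolimits_{\mathbb B(R)}|\widehat g_T-g|\le\sigma^a, \tag{5.1}$$
provided that $C_*$ is large. When $\alpha>1$, we claim that $C_*>c_\alpha a$ suffices.

For $\alpha\ge1$, take a small $\eta>0$ and put $k=\lfloor(1-\eta)\log T/(2\log(C/\sigma))\rfloor$ in (3.2). The first term is at most $C(\log T)^CT^{-\eta/2}=o(\sigma^a)$. Moreover, $\log T\le k^3$ for small $\sigma$.

- If $\alpha>1$, then $k\log k\ge(1-2\eta)C_*L/2$. The second term is at most $\exp(-(1-1/\alpha-o(1))k\log k)$, which is $o(\sigma^a)$ once $(1-2\eta)C_*>c_\alpha a$.
- If $\alpha=1$, then $k\ge C_*L/4$. The second term is at most $Ck^Ce^{-ck}$, which is $o(\sigma^a)$ for large $C_*$.

For $\alpha<1$, use (4.3) with $s=T^{-1/(D+2)}$. The error is at most $e^{C/\sigma^2}(\log T)^CT^{-1/(D+2)}$, and (5.1) follows.

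Now take $R$ from Theorem 3.5 and any $a>D+1+b$. Clipping does not increase the error, since $|g|\le M$. Theorem 3.5 with $\varepsilon=\sigma^a$ gives the result. ∎

The upper bounds in Theorem 3.2 follow from Theorem 3.1 and (2.3), as $b>0$ is arbitrary. The upper bound in Theorem 3.4 is (5.1).

## 6 Lower bounds and their proofs

Throughout this section, Assumptions K.1 and N.2 hold and $\sigma\to0$. We write $\iota$ for the first unit vector of $\mathbb R^d$ and $y_1$ for the first coordinate of $y\in\mathbb R^D$.

### 6.1 Perturbations that a trajectory cannot detect

**Lemma 6.1.** *Let $\alpha\ge1$, $R\ge2$ and $x_*\in[-2,2]$. For every even $k\ge2$, there is an $h_k\in\mathbb H$ with $\|h_k\|_{\mathbb H}\le e^{-k}$ and $0\le h_k(y)\le|y_1-x_*|^k$ for all $y$, such that*
$$h_k(y)\ge C^{-k}k^{-(1-1/\alpha)k}|y_1-x_*|^k,\qquad y\in[-R,R]^D.$$

*Proof:* Fix a Schwartz function $\varphi\ge0$ with compactly supported Fourier transform and $\varphi\ge1$ on the cube. Let $\omega=k^{1/\alpha-1}/(R+2)$ and
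$$h_k(y)\doteq e^{-C_1k}\sin^k(\omega(y_1-x_*))\,\varphi(y).$$
The sine factor is a combination of exponentials with frequencies at most $k\omega\le k^{1/\alpha}$, and the moduli of its coefficients sum to one. By Remark 2.1, its product with $\varphi$ has norm at most $e^{Ck}$. Take $C_1$ large, and use $|\sin v|\le|v|$ for all $v$ and $|\sin v|\ge|v|/2$ for $|v|\le1$. ∎

**Lemma 6.2.** *(a) Let $y_*$ be the state all of whose blocks equal $x_*\iota$, and let $\mathcal O\doteq\{y:|y-y_*|_\infty\le1/8\}$. Suppose $g$ is bounded and $|g(y)-x_*\iota|_\infty\le|y-y_*|_\infty/2$ on $\mathcal O$. For the stationary chain, each of the following has probability at least $\pi_g(\mathcal O)-o(1)$:*

- *$Y_t\in\mathcal O$ for $0\le t\le e^{c/\sigma^2}$;*
- *$|Y_t-y_*|_\infty\le\sigma L^2$ for $-p\le t\le e^{L^3}$.*

*The first event has probability $1-o(1)$ if $Y_0=y_*$.*

*(b) If $|g-\widetilde g|\le\zeta$ on a set $S$, and the two chains have the same initial law, then the laws of $(Y_0,\dots,Y_n)$ differ in total variation by at most*
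$$\mathbb P_g(Y_t\notin S\text{ for some }t\le n)+\zeta\sqrt n/\sigma.$$

*Proof:* (a) Suppose $Y_s\in\mathcal O$ and all later noise terms satisfy $|\sigma\xi_t|_\infty\le\zeta\le1/16$. By induction, $Y_t\in\mathcal O$ and $|Y_t-y_*|_\infty\le2\zeta+2^{-\lfloor(t-s)/p\rfloor}$ for $t\ge s$. Apply this with $(s,\zeta)=(0,1/16)$ and with $(s,\zeta)=(-\lceil1/\sigma\rceil,\sigma L^2/4)$. In both cases, a union bound controls the noise over the stated time range.

(b) Let $g^*$ equal $\widetilde g$ on $S$ and $g$ elsewhere. By Pinsker's inequality, the laws under $g$ and $g^*$ differ by at most $\zeta\sqrt n/(2\sigma)$. The laws under $g^*$ and $\widetilde g$ agree on paths that stay in $S$. ∎

**Proof of the lower bound in Theorem 3.4.** Apply Lemma 6.1 with $x_*=0$ and the cube $[-2,2]^D$. Let $k$ be the largest even integer for which the lower bound on $h_k$ at $(\min\{R,1\},0,\dots,0)$ exceeds $2\sigma^a$. Then $2k\sim c_\alpha aL/\log L$.

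For small $\sigma$, the function $g=h_k\iota$ belongs to $\mathcal G(M)$ and satisfies the hypothesis of Lemma 6.2(a). Since $|g|\le e^{-k}$, we also have $\pi_g(\mathcal O)\to1$. For fixed $\eta\in(0,1)$,
$$\log T\le(2-\eta)kL\quad\Longrightarrow\quad(\sigma L^2)^k\sqrt{T+p}\,/\sigma\to0. \tag{6.1}$$
Draw $Y_{-p}$ from $\pi_g$, and run either $g$ or the zero function from that time. In each case, $(Y_0,\dots,Y_T)$ is a stationary sample from the respective model. By Lemma 6.2 and (6.1), the two samples differ by $o(1)$ in total variation. No estimator can then be within $\sigma^a$ of the truth with probability $9/10$ in both models. ∎

### 6.2 A sensitive double well

Let $R\ge2$ be the radius of Theorem 3.5 for the bound $2$ and $R_0=2\sqrt p+1$. Put $Q=[-R,R]^D$ and $\eta_0=1/(100p)$. Call a coordinate of $y$ *leading* if it is the first coordinate of one of the $p$ blocks. There is an odd $\gamma\in\mathbb H$, with $|\gamma|\le3/2$ everywhere, that has the following properties on $Q$:

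1. It is increasing in each leading coordinate, and $\sum_{i\ne1}|\partial_i\gamma|\le1/4$.
2. If $|y_1|\ge\eta_0$, then $|\gamma(y)-\operatorname{sign}y_1|\le\eta_0$.
3. If $|y_1|\ge1/2$, then $|\partial_1\gamma(y)|\le1/4$.

To construct it, start from $\tanh(\kappa y_1)$ with $\kappa$ large. Add a very small positive multiple of the sum of the leading coordinates, and multiply by an even smooth cutoff that equals one near $Q$. All the required inequalities now hold strictly. Convolution with a sufficiently concentrated even Schwartz function of integral one, with compactly supported Fourier transform, preserves them and gives an element of $\mathbb H$.

Set $g_0\doteq\gamma\iota$ and $M_0\doteq\|\gamma\|_{\mathbb H}+1$. By property 2 and the intermediate value theorem, there is an $x_*$ within $\eta_0$ of $-1$ such that $\gamma(y_*)=x_*$. By properties 1 and 3, Lemma 6.2(a) applies to $g_0$ at this point. Note that $\mathcal O\subseteq\{y_1<-3/4\}$.

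The next lemma shows that a drift of size $\sigma^2L$ already tips the balance between the wells. Its use of isoperimetry for monotone events follows an idea from the study of sharp thresholds; see Keller et al. (2012).

**Lemma 6.3.** *We have $\pi_{g_0}(\mathcal O)\to1/2$. Let $h\ge0$, which may depend on $\sigma$, satisfy $\|h\|_{\mathbb H}\le\eta_0$ and $h\ge\sigma^2L$ on $Q\cap\{y_1\ge-1/2\}$. Then $g_1\doteq g_0+h\iota$ satisfies $\pi_{g_1}(y_1<0)\to0$.*

*Proof:* By Theorem 3.5 with $\varepsilon=0$ and (2.3), we may compose both functions with the coordinatewise projection onto $Q$. The monotonicity and Lipschitz bounds in property 1, property 2, and the lower bound on $h$ then hold without restriction to $Q$. Let $x_t$ be the first component of $X_t$. The other components are pure noise. Put $\beta=e^{-1/(10\sigma^2)}$ and $\delta=e^{-1/(20\sigma^2)}$.

*Step 1: behavior within a well.* This step applies to both dynamics. If $|x_{t-1}|\ge\eta_0$, the conditional mean of $x_t$ is within $2\eta_0$ of $\operatorname{sign}x_{t-1}$. Thus $x_t\operatorname{sign}x_{t-1}\ge1/2$ except with probability $\beta$. From any state, $|x_t|\ge\eta_0$ with probability at least $e^{-\eta_0^2/\sigma^2}$. Equating the stationary flows into and out of $\{|y_1|<\eta_0\}$ gives $\pi(|y_1|<\eta_0)\le\beta e^{\eta_0^2/\sigma^2}$. After one more step,
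$$\pi(|y_1|<1/2)\le\delta. \tag{6.2}$$
Under $g_0$, symmetry then gives $\pi(y_1\le-1/2)\to1/2$. From any such state, the chain is in $\mathcal O$ after $p$ steps with probability $1-o(1)$. This proves the first assertion.

Now take two states with first coordinate at least $1/2$. By the chain rule, the divergence between their $p$-step laws is at most $p(16\eta_0^2+16p\beta)/(2\sigma^2)\le9p\eta_0^2/\sigma^2$. A maximal coupling of the next blocks therefore succeeds with probability at least $\frac12e^{-9p\eta_0^2/\sigma^2}$. During one attempt, the chance that either path leaves $[1/2,\infty)$ is at most $2p\beta$. Repeating the attempt shows that the chains can be made to merge before either leaves, except with probability $4p\beta e^{9p\eta_0^2/\sigma^2}\le\delta$.

Let $b_n(y)$ and $\widetilde b_n(y)$ be the probabilities that $\min_{1\le t\le n}x_t\le-1/2$ when $Y_0=y$, under $g_0$ and $g_1$ respectively. By the coupling, each varies by at most $\delta$ over $\{y_1\ge1/2\}$. Fix a state $y_+$ in that set. Conditioning on the first step gives $b_n(y_+)\le b_{n-1}(y_+)+\beta+\delta$. Since $b_0=0$ and $b_n\to1$, we can choose $n$ such that
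$$b\doteq b_n(y_+)\in[\sqrt\delta,2\sqrt\delta].$$
Put $\widetilde b\doteq\widetilde b_n(y_+)$.

*Step 2: the perturbation suppresses downward transitions.* Let $E,\widetilde E\subseteq\mathbb R^{nd}$ be the sets of noise sequences $(\xi_1,\dots,\xi_n)$ that define $b$ and $\widetilde b$. Suppose $\widetilde\xi\in\widetilde E$ and $|\xi-\widetilde\xi|\le\sigma L/2$. Run $g_0$ with $\xi$ and $g_1$ with $\widetilde\xi$, both from $y_+$.

Until the second path reaches $(-\infty,-1/2]$, it receives an extra drift of at least $\sigma^2L$. The difference in noise changes $x_t$ by at most $\sigma^2L/2$ directly, and by at most $\sigma^2L/8$ through the other components. By monotonicity and induction, the first path stays below the second up to that time. Thus $\xi\in E$.

So $E$ contains the $(\sigma L/2)$-neighborhood of $\widetilde E$. With $\Phi$ the standard normal distribution function, the Gaussian isoperimetric inequality (Borell, 1975) gives
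$$\Phi^{-1}(\widetilde b)\le\Phi^{-1}(b)-\sigma L/2.$$
We have $\Phi^{-1}(b)\le-c/\sigma$, and $\Phi(-v-t)\le e^{-vt}\Phi(-v)$ for $v,t\ge0$. Hence $\widetilde b\le e^{-cL}b=o(b)$.

*Step 3: balance.* For the stationary chain under $g_1$,
$$\mathbb P(x_0<0<x_n)=\mathbb P(x_n<0<x_0).$$
By (6.2), the right side is at most $\widetilde b+3\delta=o(b)$.

From any state with $y_1\le-1/2$, the chain reaches $[1/2,\infty)$ within $n$ steps with probability at least $b-\delta$. This holds under $g_0$ by symmetry, and then under $g_1$ by monotonicity and $h\ge0$. Once there, it avoids $(-\infty,-1/2]$ for $n$ further steps with probability at least $1-\widetilde b-\delta$. Using (6.2) again, the left side is at least
$$\big(\pi_{g_1}(y_1<0)-\delta\big)(b-\delta)(1-\widetilde b-\delta)-\delta.$$
Dividing by $b$ proves the second assertion. ∎

**Proof of the lower bounds in Theorem 3.2.** The statement about the mixing time follows from Lemma 6.2(a) and $\pi_{g_0}(\mathcal O)\to1/2$. For the sample size, we first choose $h$ as in Lemma 6.3.

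If $\alpha\ge1$, take $h=h_k$ from Lemma 6.1, centered at $x_*$. Let $k$ be the largest even integer with $(3C)^{-k}k^{-(1-1/\alpha)k}\ge\sigma^2L$. Then $k\sim c_\alpha L/\log L$ for $\alpha>1$, and $k$ has order $L$ for $\alpha=1$. Suppose $\log T\le(2-\eta)kL$ for a fixed $\eta\in(0,1)$, and put $S=\{|y-y_*|_\infty\le\sigma L^2\}$.

If $\alpha<1$, pick $\alpha'\in(\alpha,1)$. There is a probability density supported in $\mathbb B(1/8)$ whose Fourier transform is $O(e^{-c|\omega|^{\alpha'}})$ (Ingham, 1934). Convolve it with the indicator of the $1/8$-neighborhood of $Q\cap\{y_1\ge-1/2\}$, and multiply by a small constant. The resulting $h\in\mathbb H$ satisfies the conditions of Lemma 6.3 and vanishes on $\mathcal O$. Suppose $T\le e^{c/\sigma^2}$, and put $S=\mathcal O$.

In both cases, the stationary chain under $g_0$ stays in $S$ up to time $T$ with probability at least $1/2-o(1)$. Also $\sqrt T\sup_Sh/\sigma\to0$, by (6.1) in the first case and trivially in the second.

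Let $g_\theta\doteq g_0+\theta h\iota\in\mathcal G(M_0)$. By Lemma 6.3 and continuity in $\theta$, there is a $\theta\in(0,1)$ with
$$\|\pi_{g_\theta}-\pi_{g_0}\|_{\rm TV}=1/4.$$
Changing the initial law from $\pi_{g_\theta}$ to $\pi_{g_0}$ changes the law of the sample by at most $1/4$. By Lemma 6.2(b), changing the dynamics from $g_\theta$ to $g_0$ costs at most a further $1/2+o(1)$. Every test between the two stationary samples therefore has total error probability at least $1/4-o(1)$.

An estimator as in the definition of $T_\pi(\sigma)$ would give a test with total error probability at most $1/5$. So $T_\pi(\sigma)$ exceeds every $T$ in the ranges above. Letting $\eta\to0$ gives the constant $2c_\alpha$ in (3.1). ∎

## References

Abbasi-Yadkori, Y. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2013.

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24, 2011.

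Batenkov, D., Demanet, L., and Mhaskar, H. N. Stable soft extrapolation of entire functions. *Inverse Problems*, 35, 2019.

Borell, C. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.

Dedecker, J. and Gouëzel, S. Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electronic Communications in Probability*, 20, 2015.

Demanet, L. and Townsend, A. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 2019.

Düker, M.-C. and Waterbury, A. Kernel estimation for nonlinear dynamics. arXiv:2502.18634, 2025.

Foster, D. J., Rakhlin, A., and Sarkar, T. Learning nonlinear dynamical systems from a single trajectory. arXiv:2004.14681, 2020.

Freidlin, M. I. and Wentzell, A. D. *Random Perturbations of Dynamical Systems*, third edition. Springer, 2012.

Göring, N., Hess, F., Brenner, M., Monfared, Z., and Durstewitz, D. Out-of-domain generalization in dynamical systems reconstruction. *International Conference on Machine Learning*, 2024.

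Ingham, A. E. A note on Fourier transforms. *Journal of the London Mathematical Society*, 9, 1934.

Kachaiev, O., Villa, S., and Rosasco, L. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026.

Keller, N., Mossel, E., and Sen, A. Geometric influences. *The Annals of Probability*, 40, 2012.

Mitrophanov, A. Y. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability*, 42, 2005.

Musavi, N., Guo, Z., Dullerud, G., and Li, Y. Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees. *Advances in Neural Information Processing Systems*, 37, 2024.

O'Cinneide, C. A. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.

Röhm, A., Gauthier, D. J., and Fischer, I. Model-free inference of unseen attractors: Reconstructing phase space features from a single noisy trajectory using reservoir computing. *Chaos*, 31, 2021.

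Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. Learning without mixing: Towards a sharp analysis of linear system identification. *Conference on Learning Theory*, 2018.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. *International Conference on Machine Learning*, 2010.

Thiede, E., Van Koten, B., and Weare, J. Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications*, 36, 2015.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Whitehouse, J., Wu, Z. S., and Ramdas, A. On the sublinear regret of GP-UCB. *Advances in Neural Information Processing Systems*, 36, 2023.

Ziemann, I., Sandberg, H., and Matni, N. Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311, 2022.

Ziemann, I. and Tu, S. Learning with little mixing. *Advances in Neural Information Processing Systems*, 35, 2022.
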